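# Multivariate Second Order Stochastic Dominance between Normal Vectors: Two-Sided Criteria for the Gap in Means, with an Application to Budget Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a normal random vector in $\mathbb R^m$, $m\ge2$, is preferred to a normal benchmark under every nondecreasing concave utility. Müller showed in 2001 that, for ordered means, a positive semidefinite covariance difference is sufficient and a copositive one is necessary. We determine the required gap between the means up to a multiplicative factor, for arbitrary and possibly singular covariance matrices. First, we give a closed form inequality that is necessary and that becomes sufficient when the gap is multiplied by $14m^{3/2}$. Second, for strictly positive gaps, we show that copositivity and one semidefinite program characterize dominance up to a factor of order $\sqrt{\log(m+\rho)}$ in each direction. Here $\rho$ is the largest ratio of a benchmark standard deviation to the corresponding gap. Both logarithmic factors have the optimal order, and no exact semialgebraic criterion exists, even for $m=2$. The results are applied to budget allocation with normal rewards.

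**AMS Classification:** 60E15, 90C15 and 90C22

**Keywords:** Multivariate stochastic dominance, increasing convex order, normal distribution, copositive matrix, semidefinite programming

## 1 Introduction

A stochastic dominance constraint requires that every risk averse decision maker prefer the outcome of a decision to a benchmark [4]. For vector outcomes, two versions are in use. Dentcheva and Ruszczyński [5] and Homem-de-Mello and Mehrotra [10] compare nonnegative weighted sums of the criteria, which gives *positive linear dominance*. Armbruster and Luedtke [3] use all nondecreasing concave utilities of the vector, which gives a stronger relation. We call the latter simply *dominance*.

Meskarian, Fliege and Xu [13] developed penalty methods for the first model. They compared these with the linear program for the second model on a budget allocation problem whose rewards are sampled from a normal distribution. Their comparison raises a question about the underlying distributions: for normal vectors, what must be added to positive linear dominance to obtain dominance?

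Let $b$ be the mean of the outcome minus the mean of the benchmark. Let $A$ be the covariance of the benchmark minus the covariance of the outcome. Positive linear dominance says that $b\ge0$ and $A$ is copositive. Müller [14] proved that these conditions are necessary for dominance, and that $b\ge0$ with $A$ positive semidefinite is sufficient. The region in between was left open.

Arlotto and Scarsini [2] characterized many other orders between normal vectors, and Pan et al. [18] extended Müller's conditions to elliptical laws. Yin [23, Remark 3.1] records the problem as open and observes that the two conditions coincide if $A$ has a strictly positive null vector. Recent comparisons of projection tests with the convex order [9, 11, 19] concern equal means, where two normal vectors are ordered exactly when $A$ is positive semidefinite.

Neither of Müller's conditions involves the size of $b$. We show how that size enters, however small it is. Our contributions are the following.

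- **A closed form criterion** (Theorem 3.1). An explicit inequality, obtained from utilities that are minima of two affine functions, is necessary for dominance. It is sufficient after $b$ is multiplied by $14m^{3/2}$. In each fixed dimension this determines the required gap up to a constant, uniformly over all covariance matrices.

- **A semidefinite criterion** (Theorem 3.2). For $b>0$ we define a number $\delta$ by a semidefinite program. Put $\ell=\sqrt{\log(m+\rho)}$, with $\rho$ as in the abstract. If $A$ is copositive, dominance holds when $\delta\le c/\ell$ and fails when $\delta>\sqrt6\,\ell$, where $c>0$ is an absolute constant. Thus, up to these factors, dominance is positive linear dominance together with one system of linear matrix inequalities.

- **Limits and an application** (Section 4). Both factors $\ell$ have the optimal order, and the factor in the closed form criterion must be at least of order $\sqrt m$. The exact relation is not semialgebraic, even for $m=2$. For budget allocation with normal rewards and a positive margin in the means, we obtain convex inner and outer approximations of the dominance constraint.

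Section 2 formulates the problem and provides two lemmas. Section 3 proves the criteria, Section 4 contains the examples and the application, and Section 5 concludes. One estimate is proved in the Appendix.

## 2 Problem formulation

Throughout, $m\ge2$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_1$ for the $\ell_1$-norm. The vector of ones is $\mathbf 1$, and $\theta=\theta_+-\theta_-$ is the decomposition of a vector into positive and negative parts. The $i$-th row of a matrix $L$, viewed as a column, is $L_i$.

For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. A matrix $A$ is *copositive* if $\nu^TA\nu\ge0$ for all $\nu\ge0$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\xi,\xi'$ are independent standard normal vectors. The letters $C,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.

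**Definition 2.1** *A random vector $X$ dominates $Y$ in the second order, written $X\succeq_{(2)}Y$, if $\mathbb E[U(X)]\ge\mathbb E[U(Y)]$ for all nondecreasing concave $U$. We write $X\succeq^{Plin}_{(2)}Y$ if $\nu^TX\succeq_{(2)}\nu^TY$ for all $\nu\ge0$.*

Let $X\sim N(\mu_X,\Sigma_X)$ and $Y\sim N(\mu_Y,\Sigma_Y)$. Put

$$b=\mu_X-\mu_Y,\qquad A=\Sigma_Y-\Sigma_X,\qquad s_i=\sqrt{(\Sigma_Y)_{ii}},$$

$$\sigma_X(\theta)=\sqrt{\theta^T\Sigma_X\theta},\qquad \sigma_Y(\theta)=\sqrt{\theta^T\Sigma_Y\theta}.$$

By the scalar case [14], $X\succeq^{Plin}_{(2)}Y$ holds exactly when $b\ge0$ and $A$ is copositive. The substitution $f(x)=-U(\mu_X-x)$ shows that $X\succeq_{(2)}Y$ is equivalent to

$$\mathbb E[f(X_0)]\le\mathbb E[f(Y_0+b)]\quad\text{for all nondecreasing convex } f, \tag{2.1}$$

where $X_0\sim N(0,\Sigma_X)$ and $Y_0\sim N(0,\Sigma_Y)$. This is the increasing convex order. We call the gap $b$ *admissible* if (2.1) holds.

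Every $f$ in (2.1) is an increasing limit of finite maxima of supporting affine functions, and these maxima can be mollified. It therefore suffices to test the class $\mathcal C$ of smooth nondecreasing convex functions with bounded derivatives of every positive order. In particular, admissibility is preserved under limits of $(\Sigma_X,\Sigma_Y,b)$. Admissible gaps are nonnegative, and they stay admissible when increased.

### 2.1 Interpolation and smoothing

For $0<t<1$ let $\Sigma_t=(1-t)\Sigma_X+t\Sigma_Y$ and $\tau_t=(t(1-t))^{-1/2}$. Then $\int_0^1\tau_t\,dt=\pi$, and the Cauchy–Schwarz inequality gives

$$\sigma_X(\theta)+\sigma_Y(\theta)\le\tau_t\sqrt{\theta^T\Sigma_t\theta}. \tag{2.2}$$

The first lemma is the usual Gaussian interpolation, as in [14], with the mean moving at a variable speed.

**Lemma 2.1** *Let $\alpha$ be continuous and integrable on $(0,1)$, and let $Z_t\sim N(0,\Sigma_t)$. Suppose that*

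$$-\operatorname{tr}\big(A\,\mathbb E[\nabla^2f(Z_t)]\big)\le2\alpha(t)\,b^T\mathbb E[\nabla f(Z_t)]$$

*for all $t\in(0,1)$ and $f\in\mathcal C$. Then $(\int_0^1\alpha)\,b$ is admissible.*

**Proof.** The function $t\mapsto\mathbb E[f(Z_t+b\int_0^t\alpha)]$ is continuous on $[0,1]$. Its derivative is $\frac12\operatorname{tr}(A\,\mathbb E[\nabla^2f])+\alpha(t)b^T\mathbb E[\nabla f]$, evaluated at the same random point. This is nonnegative because $\mathcal C$ is invariant under translations. ∎

We will verify the hypothesis by splitting $Z_t$ into two independent halves and averaging over one of them. Write $P\phi(g)=\mathbb E[\phi(g+\xi')]$. The identities in the next lemma are Tweedie's formulas [6]. The regularity they give to $\log P\phi$ is also a main tool in [8].

**Lemma 2.2** *Let $\phi\ge0$ have at most linear growth and not vanish almost everywhere, and let $w=P\phi$. Let $\mathbb Q$ be the probability measure with density $\phi(\xi+\xi')/\mathbb E[w(\xi)]$. Put $D=\xi'-\xi$ and $S(g)=\nabla\log w(g)-g$. Then $D\sim N(0,2I)$ under $\mathbb Q$, and*

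$$S(\xi)=\mathbb E_{\mathbb Q}[D\mid\xi],\qquad \nabla^2\log w(\xi)=\operatorname{Cov}_{\mathbb Q}(D\mid\xi)-I. \tag{2.3}$$

*Consequently, for every convex $\psi\ge0$,*

$$\mathbb E[w(\xi)\psi(S(\xi))]\le\mathbb E[w(\xi)]\;\mathbb E[\psi(\sqrt2\,\xi)]. \tag{2.4}$$

**Proof.** The vector $D$ is independent of $\xi+\xi'$, so the change of measure does not affect its law. Differentiating the Gaussian kernel gives

$$\nabla w(g)=\mathbb E[\phi(g+\xi')\xi'],\qquad \nabla^2w(g)=\mathbb E[\phi(g+\xi')(\xi'\xi'^T-I)], \tag{2.5}$$

which yields (2.3). Under $\mathbb Q$, the law of $\xi$ has density $w/\mathbb E[w(\xi)]$ with respect to the standard normal law. Hence (2.4) is the conditional Jensen inequality. ∎

Both main proofs use the following notation. Let $R$ be an invertible $m\times m$ matrix and let $Z=R(\xi+\xi')\sim N(0,2RR^T)$. For a Lipschitz function $f$, let $\mathcal Hf$ be the Hessian at zero of $x\mapsto\mathbb E[f(x+Z)]$. If $f$ is also nondecreasing and convex, define

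$$u=P[f(R\,\cdot)],\qquad v_j=P[(\partial_jf)(R\,\cdot)],\qquad H=R^{-T}(\nabla^2u)R^{-1}.$$

Let $S_j(g)=\nabla\log v_j(g)-g$, with $S_j=0$ if $v_j\equiv0$. At every point $g$ we have

$$v\ge0,\qquad H\succeq0,\qquad \nabla u=R^Tv,\qquad R^THe_j=\nabla v_j=v_j\,(g+S_j). \tag{2.6}$$

Moreover $\mathbb E[v(\xi)]=\mathbb E[\nabla f(Z)]$ and $\mathbb E[H(\xi)]=\mathcal Hf$. For $f\in\mathcal C$, the latter equals $\mathbb E[\nabla^2f(Z)]$.

## 3 Dominance criteria

### 3.1 A closed form criterion

For $p,q\ge0$ define

$$\kappa(p,q)=\inf_{z\in\mathbb R}\frac{p\,\Phi(-z)+q\,\Phi(z)}{\varphi(z)}. \tag{3.1}$$

This function is symmetric and positively homogeneous. It satisfies $\kappa(p,0)=0$ and $\kappa(p,q)\ge\sqrt{2\pi}\min(p,q)$.

**Theorem 3.1** *Let $\Sigma_X,\Sigma_Y$ be arbitrary covariance matrices, let $b\ge0$, and consider the condition*

$$\sigma_X(\theta)-\sigma_Y(\theta)\le\kappa(b^T\theta_+,\,b^T\theta_-)\qquad\forall\,\theta\in\mathbb R^m. \tag{3.2}$$

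*(i) If $b$ is admissible, then (3.2) holds.*

*(ii) If (3.2) holds, then $14m^{3/2}b$ is admissible.*

**Proof.** Part (i). Fix $\theta$ and $z$, and put $y=\theta^Tb+z\sigma_Y(\theta)$. The function

$$f(x)=\max(\theta_+^Tx-y,\ \theta_-^Tx)=\theta_-^Tx+(\theta^Tx-y)_+$$

is nondecreasing and convex. We have

$$\mathbb E[f(Y_0+b)]=b^T\theta_-+\sigma_Y(\theta)\big(\varphi(z)-z\Phi(-z)\big),$$

$$\mathbb E[f(X_0)]\ge\mathbb E\big[(\sigma_X(\theta)\xi_1-y)1_{\{\xi_1>z\}}\big]=\sigma_X(\theta)\varphi(z)-y\Phi(-z).$$

Thus (2.1) gives $(\sigma_X(\theta)-\sigma_Y(\theta))\varphi(z)\le\Phi(-z)\,b^T\theta_++\Phi(z)\,b^T\theta_-$. Since $z$ is arbitrary, (3.2) follows.

Part (ii). Adding $\epsilon I$ to both covariance matrices does not increase $(\sigma_X-\sigma_Y)_+$. By a limiting argument we may therefore assume that both are positive definite. Fix $t\in(0,1)$ and $f\in\mathcal C$, choose $R$ with $2RR^T=\Sigma_t$, and use the notation (2.6).

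We first decompose $H$ at a fixed point $g$. Write $\nabla^2u(g)=\sum_k\lambda_kn_kn_k^T$ with orthonormal vectors $n_k$, and choose their signs so that $r_k:=n_k^Tg\ge0$. Put $\theta^k=HRn_k=\lambda_kR^{-T}n_k$. Then

$$H=\sum_{\lambda_k>0}\frac{\theta^k(\theta^k)^T}{\lambda_k},\qquad (\theta^k)^T\Sigma_t\theta^k=2\lambda_k^2,\qquad \theta^k_j=v_j\,(r_k+n_k^TS_j). \tag{3.3}$$

Since $-\theta^TA\theta=\sigma_X(\theta)^2-\sigma_Y(\theta)^2$, inequalities (2.2) and (3.2) give

$$-\operatorname{tr}(AH)\le\sqrt2\,\tau_t\sum_k\kappa(b^T\theta^k_+,\,b^T\theta^k_-). \tag{3.4}$$

The last formula in (3.3) is the reason for this decomposition. The number $r_k$ can be large, but it is common to all coordinates, so a large $r_k$ makes $\theta^k$ nearly nonnegative. This is where $\kappa$ is small.

Let $\gamma=(2m+4)^{-1/2}$. For $r\ge0$, $y\in\mathbb R$ and $z=\gamma r$, we claim that

$$\frac{\Phi(-z)(r+y)_++\Phi(z)(r+y)_-}{\varphi(z)}\le\frac1\gamma+\sqrt{2\pi}\,|y|\,e^{\gamma^2y^2/2}. \tag{3.5}$$

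If $r+y\ge0$, this follows from $\Phi(-z)/\varphi(z)\le\min(1/z,\sqrt{\pi/2})$. If $r+y<0$, it follows from $(r+y)_-\le|y|$ and $0\le z\le\gamma|y|$.

For the $k$-th term of (3.4), take $z=\gamma r_k$ in (3.1) and apply (3.5) to each coordinate. Since $\sum_k|n_k^TS_j|\le\sqrt m\|S_j\|$, we obtain

$$\sum_k\kappa(b^T\theta^k_+,b^T\theta^k_-)\le\sum_jb_jv_j\Big(\frac m\gamma+\sqrt{2\pi m}\,\|S_j\|\,e^{\gamma^2\|S_j\|^2/2}\Big). \tag{3.6}$$

The expression in parentheses is convex in $S_j$, so (2.4) applies with $w=v_j$. A change of scale gives

$$\mathbb E\big[\|\xi\|e^{\gamma^2\|\xi\|^2}\big]=(1-2\gamma^2)^{-(m+1)/2}\,\mathbb E\|\xi\|\le\sqrt{em}.$$

Taking expectations at $g=\xi$ in (3.4) and (3.6), we find

$$-\operatorname{tr}(A\,\mathcal Hf)\le\sqrt2\,\tau_t\,m\big(\sqrt{2m+4}+2\sqrt{\pi e}\big)\,b^T\mathbb E[\nabla f(Z)].$$

For $m\ge2$ we have $\sqrt{2m+4}+2\sqrt{\pi e}\le(2+\sqrt{2\pi e})\sqrt m$. Lemma 2.1 completes the proof, because $\pi(2+\sqrt{2\pi e})/\sqrt2<14$. ∎

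**Remark 1**

(i) Condition (3.2) contains both of Müller's conditions. Its restriction to $\theta\ge0$ is copositivity of $A$, and for $b=0$ it is $A\succeq0$.

(ii) For $p\ge q>0$, put $z_0=\sqrt{1+\log(p/q)}$. Then $\kappa(p,q)$ lies between two absolute multiples of $p/z_0$. For the upper bound take $z=z_0$ in (3.1). For the lower bound use the first term when $z\le2z_0$ and the second when $z>2z_0$. So, up to constants depending only on $m$, the criterion reads

$$\sigma_X(\theta)-\sigma_Y(\theta)\le\frac{b^T\theta_++b^T\theta_-}{\sqrt{1+|\log(b^T\theta_+/b^T\theta_-)|}},$$

where the right side is zero if $b^T\theta_+$ or $b^T\theta_-$ vanishes.

### 3.2 A semidefinite criterion

For large $m$, a matrix condition is more accurate. Fix any factorization $\Sigma_X=LL^T$ with $L\in\mathbb R^{m\times k}$. For $b>0$ define

$$\delta=\min_{K\in\mathbb R^{m\times k}}\Big\{\max_i\frac{\|L_i-K_i\|}{b_i}\ :\ KK^T\preceq\Sigma_Y\Big\},\qquad \ell=\sqrt{\log\Big(m+\max_i\frac{s_i}{b_i}\Big)}. \tag{3.7}$$

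By a Schur complement, $\delta$ is the value of a semidefinite program. It is the smallest tracking error, in units of the gap, between $L\xi$ and a normal vector $K\xi$ that is no more dispersed than the benchmark. The version with a sum of squares is the Wasserstein projection studied by Alfonsi and Jourdain [1]. Gaussian couplings also serve as certificates for the convex order in [11].

Such a coupling does not by itself prove dominance, since a nonzero normal tracking error is unbounded. The next estimate shows that copositivity controls the tails. Its proof is in the Appendix.

**Proposition 3.1** *Let $A$ be copositive, $R$ invertible, and $Z\sim N(0,2RR^T)$. Suppose that $A\succeq A_0=MR^T+RM^T$, where $\|M_j\|\le d$ for all $j$. Suppose also that $R^{-1}AR^{-T}$ and $R^{-1}A_0R^{-T}$ have norm at most $\Gamma$. Then for every nonnegative, nondecreasing, convex, Lipschitz $f$ and every $T\ge\max(m,e^{64})$,*

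$$-\operatorname{tr}(A\,\mathcal Hf)\le18d\sqrt{\log T}\;\mathbb E\|\nabla f(Z)\|_1+C\,\Gamma m^{3/2}T^{-1/16}\,\mathbb E[f(Z)].$$

**Theorem 3.2** *There is an absolute constant $c>0$ such that the following hold for all covariance matrices $\Sigma_X,\Sigma_Y$ and all $b>0$.*

*(i) If $b$ is admissible, then $A$ is copositive and $\delta\le\sqrt6\,\ell$. More precisely, some $K$ with $KK^T\preceq\Sigma_Y$ satisfies*

$$\|L_i-K_i\|\le b_i\sqrt{2\log(1+4s_i^2/b_i^2)},\qquad i=1,\dots,m. \tag{3.8}$$

*(ii) If $A$ is copositive and $\delta\le c/\ell$, then $b$ is admissible.*

**Proof.** Part (i). Copositivity follows from Theorem 3.1(i). By Strassen's theorem [21], [15, Section 3.4], relation (2.1) yields a coupling with $X_0\le\mathbb E[Y_0\mid X_0]+b$. Writing $X_0=L\xi$, we obtain a centered function $V$ of $\xi$ with

$$\operatorname{Cov}(V)\preceq\Sigma_Y,\qquad W:=V-L\xi+b\ge0.$$

Let $K=\mathbb E[V\xi^T]$. Bessel's inequality gives $KK^T\preceq\operatorname{Cov}(V)\preceq\Sigma_Y$.

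The function $h=W_i/b_i$ is a probability density. Both $V_i$ and $L_i^T\xi$ have variance at most $s_i^2$, so $\mathbb E[h^2]\le1+4s_i^2/b_i^2$. Put $a=\mathbb E[h\xi]=(K_i-L_i)/b_i$. Jensen's inequality gives $\mathbb E[h\log(e^{a^T\xi-\|a\|^2/2}/h)]\le0$. This yields the standard entropy bound

$$\tfrac12\|a\|^2\le\mathbb E[h\log h]\le\log\mathbb E[h^2],$$

which is (3.8). The bound on $\delta$ follows from $1+4y^2\le(2+y)^3$ for $y\ge0$.

Part (ii). We prove that $(\frac12+C_3\delta\ell)b$ is admissible whenever $A$ is copositive. This gives the claim with $c=1/(2C_3)$.

Rescale the coordinates so that $b=\mathbf 1$, put $s=\max_is_i$, and let $K$ be optimal in (3.7). We may add $\epsilon I$ to both covariance matrices and append the columns of $\sqrt\epsilon I$ to $L$ and $K$. This preserves $A$ and the numbers $\|L_i-K_i\|$. By a limiting argument we may therefore assume that both matrices are positive definite. Fix $t$, write $\tau=\tau_t\ge2$, and choose $R$ with $2RR^T=\Sigma_t$.

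*Step 1: the hypotheses of Proposition 3.1.* Let $A_0=KK^T-LL^T$, so that $A\succeq A_0$. Both matrices lie between $-\Sigma_t/(1-t)$ and $\Sigma_t/t$, so we can take $\Gamma=2\tau^2$.

By (2.2), $\|(K+L)^T\theta\|\le\sqrt2\,\tau\|R^T\theta\|$ for all $\theta$. Hence $K+L=RO$ with $\|O\|\le\sqrt2\,\tau$. Then $A_0=MR^T+RM^T$ for $M=\frac12(K-L)O^T$, and we can take $d=\tau\delta$.

*Step 2: truncation from below.* Let $f\in\mathcal C$ be nonconstant, normalized by $\mathbb E[f(Z)]=0$. Put $\omega=\mathbb E\|\nabla f(Z)\|_1=b^T\mathbb E[\nabla f(Z)]$. By copositivity, each $Z_i$ has variance at most $s^2$. The Maurey–Pisier inequality [20] states that

$$\mathbb E|\psi(\xi)-\mathbb E\psi(\xi)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla\psi(\xi)\|$$

for Lipschitz $\psi$. It gives $\mathbb E|f(Z)|\le2s\omega$. Three applications of Markov's inequality produce a point $x_0$ with

$$|f(x_0)|\le8s\omega,\qquad\|\nabla f(x_0)\|_1\le4\omega,\qquad\|x_0\|\le4s\sqrt m .$$

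The supporting affine function at $x_0$ then shows that

$$\big(\mathbb E[f(Z)_-^4]\big)^{1/4}\le\zeta:=30\sqrt m\,s\omega.$$

For $T\ge\max(m,e^{64})$, let $\lambda=T^{1/32}\zeta$, $f_1=(f+\lambda)_+$ and $f_2=(f+\lambda)_-$. Then $f=f_1-f_2-\lambda$ and $f_2\le f_-^2/\lambda$. Consequently

$$\big(\mathbb E[f_2(Z)^2]\big)^{1/2}\le T^{-1/32}\zeta,\qquad\mathbb E[f_1(Z)]\le2\lambda,\qquad\mathbb E\|\nabla f_1(Z)\|_1\le\omega.$$

With $\tilde A=R^{-1}AR^{-T}$, formula (2.5) and the Cauchy–Schwarz inequality give

$$|\operatorname{tr}(A\,\mathcal Hf_2)|=\tfrac12\big|\mathbb E[f_2(\sqrt2R\xi)(\xi^T\tilde A\xi-\operatorname{tr}\tilde A)]\big|\le\sqrt m\,\Gamma\,T^{-1/32}\zeta.$$

Applying Proposition 3.1 to $f_1$, we obtain

$$-\operatorname{tr}(A\,\mathcal Hf)\le\big(18\tau\delta\sqrt{\log T}+C_1\tau^2m^2s\,T^{-1/32}\big)\,\omega. \tag{3.9}$$

*Step 3: integration.* Take $T=(C_2\tau(m+s)^2)^{64}$ with $C_2=\max(e,\sqrt{C_1})$. The second term in the parentheses in (3.9) is then at most $1$. Also $\log T\le C\ell^2\log\tau$, since $\ell^2$ and $\log\tau$ are at least $\log2$. Lemma 2.1 applies with

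$$\alpha(t)=\tfrac12+C\delta\ell\,\tau_t\sqrt{\log\tau_t},$$

whose integral is $\frac12+C_3\delta\ell$. ∎

**Remark 2** The computational difficulty of copositivity cannot be avoided. Given a symmetric integer matrix $A$, put $q=1+\sum|A_{ij}|$, $\Sigma_X=qI$ and $\Sigma_Y=qI+A$. Theorem 3.2, with the feasible point $K=0$, shows that for a large absolute integer $C$ the gap $Cmq\mathbf 1$ is admissible exactly when $A$ is copositive. Testing copositivity is co-NP-complete [16], so deciding dominance between normal vectors is co-NP-hard.

## 4 Examples and application

### 4.1 Academic examples

The first example shows that both terms in $\ell$ are needed in Theorem 3.2(ii).

**Example 4.1** Let $L=\Sigma_X=I$ and $\Sigma_Y=\mathbf 1\mathbf 1^T$. The matrix $A$ has nonnegative entries, so it is copositive.

(a) Take $b=t\mathbf 1$ with $t=\frac12\mathbb E[\max_i\xi_i]$. Both $t$ and $\ell$ have order $\sqrt{\log m}$, and $K=0$ gives $\delta\le C/\ell$. The function $f(x)=\max_ix_i$ shows that $b$ is not admissible.

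(b) Take $m=2$ and $b=(z/3,\varphi(z))$ with $z\to\infty$, so that $\ell$ has order $z$. The matrix $K$ with both rows equal to $(0,1)$ gives $\delta\le3\sqrt2/z\le C/\ell$. At $\theta=(1,-1)$, the left side of (3.2) is $\sqrt2$ and the right side is at most $4/3$. So $b$ is not admissible.

In case (b), Theorem 3.2(ii) shows that $(Cz,\varphi(z))$ is admissible for a large absolute $C$. Hence the least $b_1$ for which $(b_1,\epsilon)$ is admissible has order $\sqrt{\log(1/\epsilon)}$ as $\epsilon\to0$. A semialgebraic function that tends to infinity at zero grows like a power of $1/\epsilon$. Therefore *the set of admissible gaps is not semialgebraic*. By the Tarski–Seidenberg theorem, no finite system of polynomial, semidefinite or copositive conditions describes it exactly, even with auxiliary variables.

The second example shows that the factor $\ell$ is needed in Theorem 3.2(i).

**Example 4.2** Take a $\frac12$-net of the unit sphere of $\mathbb R^n$, $n\ge2$, with at most $5^n$ points. Complete each point to an orthonormal basis, and let all the resulting vectors be the rows of $L$. Then $n\le m\le n5^n$ and $L^TL=(m/n)I$. The convex hull of the rows contains the ball of radius $\frac12$. So there is a measurable map $W\ge0$ with

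$$L^TW(g)=-(m/n)g,\qquad\|W(g)\|_1\le2m\|g\|/n.$$

The vector $V=L\xi+W(\xi)-\mathbb E[W(\xi)]$ is centered and lies in $\ker L^T$. It satisfies $\|V\|\le3m(1+\|\xi\|)$.

Van Handel [22] proved that a centered vector whose projections on unit vectors have tails at most $2e^{-x^2/2}$ is dominated in the convex order by an absolute multiple of a standard normal vector. Hence $V$ is dominated in the convex order by $N(0,\Sigma_Y)$, where $\Sigma_Y$ is $Cm^2n$ times the orthogonal projection onto $\ker L^T$.

Put $b=\mathbb E[W(\xi)]+n^{-1/2}\mathbf 1$. Since $L\xi\le V+b$, this gap is admissible. It satisfies $\sum_ib_i\le3m/\sqrt n$ and $\ell^2\le Cn$. Every feasible $K$ has $L^TK=0$, so

$$\sum_i\|L_i-K_i\|\ge\sum_iL_i^T(L_i-K_i)=m.$$

Thus $\delta\ge\sqrt n/3\ge\ell/C$, while $\ell\to\infty$.

The third example shows that the factor in Theorem 3.1(ii) must be at least of order $\sqrt m$.

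**Example 4.3** By Kashin's theorem [12], there is an absolute $c_0>0$ such that $\|\theta\|_1\ge c_0\sqrt m\|\theta\|$ on some subspace of dimension $\lfloor m/2\rfloor$. Let $m\ge6$, and let $\Pi$ be the orthogonal projection onto the intersection of this subspace with $\mathbf 1^\perp$. Its rank is at least $m/4$. Put $\Lambda=4/c_0$, $L=\Sigma_X=\Pi$ and $\Sigma_Y=\Lambda^2(I-\Pi)$.

If $\sigma_X(\theta)>\sigma_Y(\theta)$, then $\|\theta-\Pi\theta\|<\|\Pi\theta\|/\Lambda$. Hence

$$\|\theta_\pm\|_1\ge\tfrac12\|\Pi\theta\|_1-\|\theta-\Pi\theta\|_1\ge\sqrt m\,\sigma_X(\theta)/\Lambda.$$

So (3.2) holds for $b=\Lambda m^{-1/2}\mathbf 1$.

On the other hand, every feasible $K$ has $\Pi K=0$, so $\sum_i\|L_i-K_i\|^2\ge m/4$. If $t\mathbf 1$ is admissible with $t>0$, then (3.8) gives $t\sqrt{2\log(1+4\Lambda^2/t^2)}\ge\frac12$. This bounds $t$ below by a positive absolute constant.

### 4.2 A budget allocation model

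Let $\mathcal X$ be a convex set of decisions with outcomes

$$G(x,\xi)=\mu(x)+L(x)\xi,$$

where $L$ is affine and the components of $\mu$ are concave. This includes the model of [13, Section 4.2] before sampling. Let $Y$ be a normal benchmark with all $s_i>0$, and put $b(x)=\mu(x)-\mu_Y$. For a margin $\epsilon>0$ define

$$\mathcal X_\epsilon=\{x\in\mathcal X: b_i(x)\ge\epsilon s_i\ \ \forall i\},\qquad\ell_\epsilon=\sqrt{\log(m+1/\epsilon)}.$$

For $\lambda>0$, let $\mathcal F(\lambda)$ be the set of $x\in\mathcal X_\epsilon$ for which some $K$ satisfies

$$G(x,\xi)\succeq^{Plin}_{(2)}Y,\qquad\begin{pmatrix}\Sigma_Y&K\\K^T&I\end{pmatrix}\succeq0,\qquad\|L_i(x)-K_i\|\le\lambda\,b_i(x)\ \ \forall i. \tag{4.1}$$

**Corollary 4.1** *The sets $\mathcal F(\lambda)$ are convex, and*

$$\mathcal F(c/\ell_\epsilon)\subseteq\{x\in\mathcal X_\epsilon:G(x,\xi)\succeq_{(2)}Y\}\subseteq\mathcal F(\sqrt6\,\ell_\epsilon).$$

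**Proof.** On $\mathcal X_\epsilon$, the first constraint in (4.1) reads $\|L(x)^T\nu\|\le\sigma_Y(\nu)$ for all $\nu\ge0$. All constraints are therefore convex in $(x,K)$. The inclusions follow from Theorem 3.2, since $\ell\le\ell_\epsilon$ on $\mathcal X_\epsilon$. ∎

When the outcome tracks the benchmark closely, a small sure payment turns positive linear dominance into dominance.

**Corollary 4.2** *Let $(X,Y)$ be jointly normal with $X\succeq^{Plin}_{(2)}Y$ and all $s_i>0$. Suppose that $\operatorname{Var}(X_i-Y_i)\le\epsilon^2s_i^2$ for all $i$, where $\epsilon>0$. Then, for an absolute constant $C$,*

$$X+C\epsilon\sqrt{\log(m+1/\epsilon)}\;(s_1,\dots,s_m)^T\succeq_{(2)}Y.$$

**Proof.** Write the centered pair as $(L\xi,K\xi)$ and consider the gap with components $C\epsilon\ell_\epsilon s_i$. For large $C$, this gap has $\ell\le\ell_\epsilon$ and $\delta\le1/(C\ell_\epsilon)\le c/\ell$. It is admissible by Theorem 3.2(ii), and it remains so after adding $\mu_X-\mu_Y\ge0$. ∎

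## 5 Conclusion

We determined, up to multiplicative factors, the gap in means that second order dominance between normal vectors requires. In fixed dimension, a closed form inequality gives it up to a constant. For positive gaps in any dimension, copositivity and a semidefinite program give it up to logarithmic factors of optimal order.

Neither criterion is exact, and Example 4.1 and Remark 2 limit what an exact one could look like. The best factor in Theorem 3.1 lies between orders $m^{1/2}$ and $m^{3/2}$, and we have not determined it. The absolute constants were not optimized. The results concern the normal laws themselves and make no claim about finite samples from them.

## 6 Appendix

The proof of Proposition 3.1 rests on the following lemma. It says that a smoothed convex function is almost log-convex at points where its value comes mainly from a rare event.

**Lemma 6.1** *Let $F\ge0$ be convex, Lipschitz and not identically zero. Put $u=PF$ and $a=\nabla\log u$. Suppose that at a point $g$ we have $\mathbb P(F(g+\xi')>y_0)\le\Phi(-r)$, where $y_0,r>0$. Then, at $g$,*

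$$\nabla^2u\succeq\frac{r^2}{1+r^2}\,u\,aa^T-y_0(1+2\|a\|)I.$$

**Proof.** Write $\beta=r^2/(1+r^2)$. For $y\ge y_0$ let $p_y=P1_{\{F>y\}}$. We disregard those $y$ for which $p_y\equiv0$.

Ehrhard's inequality [7] states that $\Phi^{-1}(\mathbb P(\xi\in B))$ is concave under Minkowski combinations of convex sets $B$. Applied to translates of $\{F\le y\}$, it shows that $\chi=\Phi^{-1}(p_y)$ is convex. At $g$ we have $\chi\le-r$. Using $\Phi(-z)\ge z\varphi(z)/(1+z^2)$ for $z>0$, we obtain

$$\nabla^2p_y=\varphi(\chi)\big(\nabla^2\chi-\chi\nabla\chi\nabla\chi^T\big)\succeq\frac{|\chi|}{\varphi(\chi)}\nabla p_y\nabla p_y^T\succeq\beta\,\frac{\nabla p_y\nabla p_y^T}{p_y}.$$

Let $u_1=P(F-y_0)_+=\int_{y_0}^\infty p_y\,dy$. By (2.5) and Fubini's theorem we may differentiate under the integral. The Cauchy–Schwarz inequality and $u_1\le u$ then give

$$\nabla^2u_1\succeq\beta\,\nabla u_1\nabla u_1^T/u.$$

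By (2.5), the remainder $u_0=u-u_1=P\min(F,y_0)$ satisfies $\|\nabla u_0\|\le y_0$ and $\nabla^2u_0\succeq-y_0I$. Since $\nabla u_1=ua-\nabla u_0$, we have

$$\nabla u_1\nabla u_1^T/u\succeq u\,aa^T-2y_0\|a\|I.$$

Adding the bounds for $\nabla^2u_1$ and $\nabla^2u_0$ proves the lemma. ∎

**Proof of Proposition 3.1.** By homogeneity we may assume $\mathbb E[f(Z)]=1$. We use the notation (2.6), and all expectations are taken at $g=\xi$. Put

$$F=f(R\,\cdot),\qquad a=\nabla\log u=R^Tv/u,\qquad S=a-g,\qquad h=P\sqrt F.$$

Let $\tilde A=R^{-1}AR^{-T}$ and $\tilde A_0=R^{-1}A_0R^{-T}$. Write $M_j=\|M_j\|n_j$ with unit vectors $n_j$. Let $\mathbb Q$ be the measure of Lemma 2.2 for $\phi=F$, so that $\mathbb Q(\xi\in B)=\mathbb E[u1_B]$.

We have $\operatorname{tr}(A\,\mathcal Hf)=\mathbb E[\operatorname{tr}(\tilde A\nabla^2u)]$. Copositivity enters through the inequality

$$a^T\tilde Aa=v^TAv/u^2\ge0. \tag{6.1}$$

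*Step 1: an exceptional set.* Let $B=B_1\cup B_2\cup B_3$, where

$$B_1=\{u>T,\ h>u^{3/8}\},\qquad B_2=\{\max_j|n_j^TS|>4\sqrt{\log T}\},$$

$$B_3=\{\max_j(n_j^Tg)^2>12\log\max(u,T)\}.$$

Nelson's hypercontractive inequality [17] says that the Ornstein–Uhlenbeck operator with correlation $1/\sqrt2$ is a contraction from $L^2$ to $L^3$. It gives $\mathbb E[h^3]\le(\mathbb E[F(\xi+\xi')])^{3/2}=1$. On $B_1$ we have $u\le T^{-1/8}h^3$, so $\mathbb E[u1_{B_1}]\le T^{-1/8}$.

By (2.4), $\mathbb E[u\,e^{(n_j^TS)^2/8}]\le\sqrt2$, so $\mathbb E[u1_{B_2}]\le\sqrt2\,mT^{-2}$. On $B_3$ we have $u\le T^{-2}\max_je^{(n_j^Tg)^2/4}$, so the same bound holds for $B_3$. Since $T\ge m$,

$$\mathbb Q(\xi\in B)\le4T^{-1/8}.$$

We have $\nabla^2u=u(aa^T+\nabla^2\log u)$. Therefore (6.1) and (2.3) give

$$-\operatorname{tr}(\tilde A\nabla^2u)\le\Gamma u\,\big(m+\mathbb E_{\mathbb Q}[\|D\|^2\mid\xi]\big).$$

The last factor has $L^2(\mathbb Q)$-norm at most $m+2\sqrt{m(m+2)}\le4m$. By the Cauchy–Schwarz inequality,

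$$-\mathbb E[\operatorname{tr}(\tilde A\nabla^2u)1_B]\le8\Gamma mT^{-1/16}. \tag{6.2}$$

*Step 2: removing a rank one term.* Let $g\notin B$. We define $\beta\in[0,1]$ and $\eta\ge0$ so that

$$N:=\nabla^2u-\beta u\,aa^T+\eta I\succeq0. \tag{6.3}$$

If $u\le T$, take $\beta=\eta=0$.

If $u>T$, take $y_0=u^{7/8}$ and $r=\frac14\sqrt{\log u}\ge2$. Markov's inequality and $g\notin B_1$ give

$$\mathbb P(F(g+\xi')>y_0)\le h/\sqrt{y_0}\le u^{-1/16}=e^{-r^2}\le\Phi(-r).$$

The last step follows from $\Phi(-r)\ge r\varphi(r)/(1+r^2)$ and $r\ge2$. Lemma 6.1 now gives (6.3) with $\beta=r^2/(1+r^2)$ and $\eta=u^{7/8}(1+2\|a\|)$. Here $1-\beta\le16/\log u$.

In both cases, $g\notin B_3$ and $\log T\ge64$ imply

$$(1-\beta)|n_j^Tg|\le\sqrt{12\log T}. \tag{6.4}$$

*Step 3: the estimate outside $B$.* We use (6.1), then $\tilde A\succeq\tilde A_0$ together with $N\succeq0$, and finally (2.6). This gives

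$$\begin{aligned}
\operatorname{tr}(\tilde A\nabla^2u)&\ge\operatorname{tr}(\tilde AN)-m\Gamma\eta\\
&\ge\operatorname{tr}(\tilde A_0N)-m\Gamma\eta\\
&\ge\operatorname{tr}\big(A_0(H-\beta vv^T/u)\big)-2m\Gamma\eta\\
&=2\sum_jv_j\,M_j^T\big(S_j-\beta S+(1-\beta)g\big)-2m\Gamma\eta .
\end{aligned}$$

By (6.4) and $g\notin B_2$, it follows that

$$-\operatorname{tr}(\tilde A\nabla^2u)\le2d\sum_jv_j\big(|n_j^TS_j|+8\sqrt{\log T}\big)+2m\Gamma\eta. \tag{6.5}$$

Inequality (2.4) gives $\mathbb E[v_j|n_j^TS_j|]\le\sqrt2\,\mathbb E[v_j]$. So the first term on the right of (6.5) has expectation at most $18d\sqrt{\log T}\;\mathbb E\|\nabla f(Z)\|_1$.

For the second term, $\eta$ vanishes unless $u>T$, and $\|a\|\le\|g\|+\|S\|$. Hence

$$\eta\le T^{-1/16}\big(u^{15/16}(1+2\|g\|)+2u\|S\|\big).$$

Hölder's inequality, $\mathbb E[u]=1$ and (2.4) bound the expectation of the right side by $C\sqrt m\,T^{-1/16}$. Integrating (6.5) over the complement of $B$ and adding (6.2) proves the proposition. ∎
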